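# ON HEMIVARIATIONAL INEQUALITIES WITH WEAKLY CONTINUOUS SUPERPOTENTIALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask whether the pseudomonotonicity assumed of the superpotential in a hemivariational inequality can be replaced by weak continuity. Consider a coercive $(S)_+$ operator on a reflexive Banach space, uniformly continuous on bounded sets. Under the usual growth condition, weak continuity always gives approximate solutions. Suppose in addition that the space is infinite dimensional and that the operator is uniformly monotone and scalarly $C^1$. Then exact solutions exist for all weakly continuous Lipschitz superpotentials if and only if the operator has a potential. For a bounded coercive linear operator on an infinite dimensional Hilbert space, the condition is symmetry.

*Key words and phrases:* Hemivariational inequalities, pseudomonotonicity, weak continuity, potential operators, approximate solutions.

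*2020 Mathematics Subject Classification.* 47J20, 47H05, 49J52.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $X$. Given $A:X\to X'$, a locally Lipschitz function $J:X\to\mathbb R$, a convex lower semicontinuous function $\varphi:C\to\mathbb R$ and $l\in X'$, consider the problem of finding $x\in C$ such that

$$\text{(HI)}\qquad \langle Ax-l,y-x\rangle+J^0(x,y-x)+\varphi(y)-\varphi(x)\ge0\quad\text{for all }y\in C.$$

Building on Naniewicz and Panagiotopoulos [8], Kalmoun [5, Theorem 5.2] solves (HI) for a coercive pseudomonotone $A$ under a growth condition on $J$. He assumes either that $J\in PM(C)$, or that $J\in QPM(C)$ and $A$ satisfies $(S)_+$. Both classes are defined by the behaviour of the derivative $J^0$ along weakly convergent sequences. The later results for nonpotential operators that we know also restrict $J^0$, through a compact trace [10] or through relaxed monotonicity [7].

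When $A$ has a potential, minimization needs only coercivity and weak lower semicontinuity. Every Lipschitz member of either class is weakly sequentially lower semicontinuous (Remark 2.1). This suggests a question: *for which operators $A$ can a condition on the values of $J$ replace the condition on its derivative?* We study it for the more favourable condition of weak continuity, and obtain two answers.

First, approximate solutions exist under the growth condition of [5] whenever $A$ is coercive, satisfies $(S)_+$ and is uniformly continuous on bounded sets (Theorem 3.1). Results of this kind usually come from Ekeland's principle [4] (see for instance [12]), but here there is no functional to minimize.

Second, let $X$ be infinite dimensional and let $A$ also be uniformly monotone and scalarly $C^1$. Then (HI) is solvable for all weakly continuous Lipschitz $J$, and all $C,\varphi,l$, exactly when $A$ has a potential (Theorem 5.1). For every other such operator there is a counterexample with $C=X$, $\varphi=0$ and a $C^\infty$ function $J$ of arbitrarily small $C^1$ norm. The construction also shows that weak lower semicontinuity is not enough in Theorem 3.1.

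The closest earlier construction we know is the twisted tube of Azagra and Jiménez-Sevilla [1], which removes a critical point along a path through infinitely many dimensions. That device alone cannot keep $J$ weakly continuous, since it works equally well for potential operators. We start from a fixed point free map modelled on that of Lin and Sternfeld [6]. We then imitate it by the gradient of a weakly continuous function, using the work that $A$ does along small, fast loops. The loops are borrowed from Nash's spirals [9].

Section 2 fixes the terminology, and Section 3 treats approximate solutions. Section 4 contains the construction. The characterization and some particular cases are given in Section 5.

## 2. DEFINITIONS AND NOTATIONS

We write $J^0$ for Clarke's directional derivative and $\mathbb B$ for the closed unit ball of $X'$. The annihilator in $X'$ of a subspace $Y\subset X$ is $Y^\perp$. *Smooth* means $C^\infty$.

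The operator $A$ is *potential* if $A=\Phi'$ for some differentiable $\Phi:X\to\mathbb R$. It satisfies $(S)_+$ if $x_n\rightharpoonup x$ and $\limsup\langle Ax_n,x_n-x\rangle\le0$ imply $x_n\to x$. For $x_0\in C$, it is *$x_0$-coercive* if $\langle Ax,x-x_0\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ in $C$. We shall use the following hypotheses.

(H1) $A$ is uniformly continuous on bounded sets.

(H2) $A$ is *uniformly monotone*: $\langle Ax-Ay,x-y\rangle\ge m(\|x-y\|)\|x-y\|$ for all $x,y$, where $m$ is an increasing homeomorphism of $[0,\infty)$.

(H3) $A$ is *scalarly $C^1$*: the function $x\mapsto\langle Ax,u\rangle$ is $C^1$ for every $u$ in a dense subspace $X_0$ of $X$.

Under (H1), $A$ is bounded on bounded sets. Under (H1) and (H2), it satisfies $(S)_+$, is $x_0$-coercive for every $x_0$, and is bijective by the Browder–Minty theorem [13]. Moreover,

$$m(\|x-y\|)\le\|Ax-Ay\|.\tag{2.1}$$

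**Remark 2.1.** By passing to subsequences in the definition of [5], one sees that $J\in QPM(C)$ exactly when $\limsup J^0(x_n,x-x_n)\le0$ for all $x_n\rightharpoonup x$ in $C$. This class contains $PM(C)$. If such a $J$ is Lipschitz, it is weakly sequentially lower semicontinuous on $C$. Indeed, with $x_n^t=x+t(x_n-x)$, Fatou's lemma applies to
$$J(x)-J(x_n)\le\int_0^1t^{-1}J^0(x_n^t,x-x_n^t)\,dt.$$
For differentiable functions, compare Penot [11].

A map on $X$ is *cylindrical* if it is a continuous function of finitely many elements of $X'$. Such a map is weakly continuous. If it is real valued, smooth and Lipschitz, its derivative has relatively compact range. A map is *$Y$-invariant* if it is unchanged by translations along $Y$.

For $\theta>0$, the *soft maximum* $\theta\log\sum_{i=1}^N e^{a_i/\theta}$ is smooth and convex. It lies between $\max a_i$ and $\max a_i+\theta\log N$, and its gradient is a probability vector.

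**Lemma 2.2.** *Let $Y\subset X$ be finite dimensional, $\Gamma\subset X$ compact and $\tau>0$. If $\zeta:X\to\mathbb R^2$ is $Y$-invariant and $L$-Lipschitz, there is a smooth, cylindrical, $Y$-invariant, $2L$-Lipschitz map $Z$ with $|Z-\zeta|\le\tau$ on $\Gamma$.*

*Proof.* Take a sufficiently fine finite net $(x_i)$ of $\Gamma$. By the Hahn–Banach theorem, finitely many functionals $\xi_k\in Y^\perp\cap\mathbb B$ give a seminorm $p=\max_k|\xi_k|$ with $p(x_i-x_j)=\operatorname{dist}(x_i-x_j,Y)$ for all $i,j$. For each coordinate $f$ of $\zeta$, the function $\min_i\{f(x_i)+Lp(\cdot-x_i)\}$ is $L$-Lipschitz and agrees with $f$ on the net. It remains to mollify it along a finite dimensional complement of $\ker p$. □

We also need the following case of a theorem of Brézis [2]. It is contained in [5, Theorem 5.2] with $J=0$.

**Theorem 2.3.** *Let $K\subset X$ be nonempty, bounded, closed and convex, and let $\varphi:K\to\mathbb R$ be convex and lower semicontinuous. If $T:X\to X'$ is continuous, bounded on bounded sets and satisfies $(S)_+$, then some $x\in K$ satisfies $\langle Tx,y-x\rangle+\varphi(y)-\varphi(x)\ge0$ for all $y\in K$.*

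## 3. APPROXIMATE SOLUTIONS

**Theorem 3.1.** *Assume that*

(i) *$A$ satisfies* (H1) *and $(S)_+$, and is $x_0$-coercive for some $x_0\in C$;*

(ii) *$J$ is locally Lipschitz and weakly sequentially continuous;*

(iii) *$J^0(y,x_0-y)\le k(1+\|y\|)$ on $C$ for some constant $k$.*

*Then for every $\varepsilon>0$ there is $x\in C$ such that*
$$\langle Ax-l,y-x\rangle+J^0(x,y-x)+\varphi(y)-\varphi(x)\ge-\varepsilon\|y-x\|\quad\text{for all }y\in C.$$

*Proof.* We absorb $l$ into $A$ and put
$$F(x,y)=\langle Ax,y-x\rangle+J^0(x,y-x)+\varphi(y)-\varphi(x)+\varepsilon\|y-x\|.$$
Suppose that for each $x\in C$ the function $F(x,\cdot)$ takes a negative value on $C$.

Since $\varphi$ has a continuous affine minorant, (i) and (iii) give $R>0$ such that $F(x,x_0)<0$ whenever $x\in C$ and $\|x-x_0\|\ge R$. Let $K=\{x\in C:\|x-x_0\|\le R\}$. The function $F(x,\cdot)$ is convex and vanishes at $x$. Hence each $x\in K$ admits $y_x\in K$ with $F(x,y_x)<0$.

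We now build a pseudo-gradient flow, in the manner of [3]. The function $F(\cdot,y_x)$ is upper semicontinuous. So there is an open ball $O_x$ around $x$, whose closure misses $y_x$, such that $F(\cdot,y_x)<0$ on $O_x\cap K$. On the union of these balls, take a subordinate, locally finite, locally Lipschitz partition of unity $(\pi_i)$, with corresponding points $y_i$. Set
$$\lambda_i(x)=\frac{\pi_i(x)}{\|y_i-x\|},\qquad V(x)=\sum_i\lambda_i(x)(y_i-x).$$
Then $V$ is locally Lipschitz and $\|V\|\le1$.

Let $\gamma'=V(\gamma)$ with $\gamma(0)=x\in K$. By variation of constants, $\gamma(t+h)$ is a convex combination of $\gamma(t)$ and finitely many $y_i$. The weight of $y_i$ is $h\lambda_i(\gamma(t))+o(h)$ as $h\downarrow0$. Thus $\gamma$ stays in $K$ and exists for all $t\ge0$. The function
$$u(t)=\int_0^t\langle A\gamma,\gamma'\rangle\,ds+J(\gamma(t))+\varphi(\gamma(t))$$
is lower semicontinuous. By the convexity of $\varphi$ and the sublinearity of $J^0(\gamma,\cdot)$, its upper right Dini derivative is everywhere at most
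$$\sum_i\lambda_i(\gamma)\big(F(\gamma,y_i)-\varepsilon\|y_i-\gamma\|\big)\le-\varepsilon.$$
Therefore $u(t)\le u(0)-\varepsilon t$.

Choose $\tau>0$ such that $\|Ax-Ax'\|\le\varepsilon/2$ for $x,x'\in K$ with $\|x-x'\|\le\tau$. The time $\tau$ map $g:K\to K$ of the flow is continuous and satisfies
$$\langle Ax,g(x)-x\rangle+J(g(x))-J(x)+\varphi(g(x))-\varphi(x)\le-\varepsilon\tau/2\quad\text{on }K.\tag{3.1}$$

By the Eberlein–Šmulian theorem, $J$ is weakly continuous on the weakly compact set $K$. It is therefore bounded and weakly uniformly continuous there. So there is a bounded linear map $L:X\to\mathbb R^N$ such that $|J(y)-J(x)|\le\varepsilon\tau/4$ for $x,y\in K$ with $|L(y-x)|<1$. After multiplying $L$ by a large constant, we have
$$|J(y)-J(x)|\le\varepsilon\tau/4+|L(y-x)|^2\quad\text{for all }x,y\in K.$$

By Tietze's theorem, $x\mapsto L(g(x)-x)$ extends to a bounded continuous map $q:X\to\mathbb R^N$. The operator $A-L^*q$ satisfies $(S)_+$, because $L$ has finite rank. Apply Theorem 2.3 to it and test the solution $x$ with $y=g(x)$. This gives
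$$\langle Ax,g(x)-x\rangle+\varphi(g(x))-\varphi(x)\ge|L(g(x)-x)|^2\ge J(x)-J(g(x))-\varepsilon\tau/4,$$
which contradicts (3.1). □

**Remark 3.2.** If $C=X$, $\varphi=0$ and $J$ is $C^1$, the theorem says that $A+J'$ has dense range.

## 4. NONPOTENTIAL OPERATORS

Throughout this section, $X$ is infinite dimensional and $A$ is a nonpotential operator satisfying (H1)–(H3).

### 4.1. A plane of rotation

The circulation $\oint\langle Ax,dx\rangle$ is nonzero around some triangle, since otherwise $\int_0^1\langle A(tx),x\rangle\,dt$ would be a potential. By continuity, the vertices may be taken in $X_0$. Green's formula then gives a point $x_*$ and independent vectors $u_1,u_2\in X_0$, of norm at most $1/2$, such that
$$\kappa:=\frac{d}{dt}\Big|_{t=0}\big(\langle A(x_*+tu_1),u_2\rangle-\langle A(x_*+tu_2),u_1\rangle\big)\ne0.$$
Replacing $A$ by $A(x_*+\cdot)-Ax_*$, we assume that $x_*=0$ and $A0=0$.

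Let $Y=\operatorname{span}\{u_1,u_2\}$, let $P$ be a bounded projection onto $Y$, and put $Q=I-P$. Equip $Y$ with the inner product $(\cdot,\cdot)$ and norm $|\cdot|$ for which $u_1,u_2$ are orthonormal. For $\xi\in X'$, let $\xi_Y\in Y$ represent the restriction of $\xi$ to $Y$. Then $|\xi_Y|\le\|\xi\|$.

The map $\eta(x)=(Ax)_Y$ is $C^1$. Put $M=\eta'(0)|_Y$. The symmetric part of $M$ is positive semidefinite, and $(Mu_1,u_2)-(Mu_2,u_1)=\kappa$. Hence $\det M\ge\kappa^2/4>0$. Set
$$\Lambda=\max\{1,\|M\|,\|M^{-1}\|\},\qquad\omega=-2/\kappa,\qquad\varepsilon_0=\min\{1,(2\Lambda^2|\omega|)^{-1}\}.$$

The map $x\mapsto(Qx,\eta(x))$ has a local $C^1$ inverse $(w,b)\mapsto w+\zeta_0(w,b)$ at the origin, with $\partial_b\zeta_0(0,0)=M^{-1}$. Extend $\zeta_0$ from a small neighbourhood of the origin to a Lipschitz map $\ker P\times Y\to Y$. Since $Px=\zeta_0(Qx,\eta(x))$ near $0$, the mean value inequality gives $r\in(0,1]$ such that
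$$|Px-\zeta_0(Qx,b)-M^{-1}(\eta(x)-b)|\le\varepsilon_0|\eta(x)-b|\quad\text{if }\|x\|\le r,\ |b|\le r.\tag{4.1}$$

The loop $v(t)=\cos(\omega t)u_1+\sin(\omega t)u_2$ satisfies
$$(Mv,v')-(Mv',v)=\omega\kappa=-2.$$
Put $D=16\Lambda^2$. Choose a smooth $\chi:Y\to[0,1]$ with $\chi=1$ for $|z|\le D$, $\chi=0$ for $|z|\ge2D$, and $|\nabla\chi|\le2/D$. On $[0,1]\times\mathbb R\times Y$, define
$$G(a,t,z)=\chi(z)\Big[\frac{a^2}{2}(Mv(t),v(t))-a(Mv(t),z)\Big].$$
The function $G$ and its first derivatives are bounded, and $G(0,\cdot,\cdot)=0$. Direct differentiation gives $|G_z|\le6\Lambda$ everywhere, and
$$G_z=-aMv,\qquad G_t=-a^2-a(Mv',z-av)\qquad\text{if }|z|<D.\tag{4.2}$$
Put $\Lambda_1=\max\{2,\sup|G_t|\}$. All these data remain fixed.

### 4.2. A force without equilibrium

We first find functionals that detect, from $x$, which forces are present in $Ax$.

**Lemma 4.1.** *Let $\rho\in(0,1]$. There is a nondecreasing function $f$ on $[0,2]$, with $f(0)=0$ and $f>0$ elsewhere, that has the following property. For every $c>0$ there is a weakly null sequence $(e_k)_{k\ge0}$ in $Y^\perp$, with $\|e_k\|=\rho$, such that*
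$$f(t_k)-c\le\langle e_k,x\rangle\le m^{-1}(t_k)+c\quad\text{for all }k\tag{4.3}$$
*whenever the numbers $t_k$ lie in $[0,2]$, at most three of them are nonzero, and $\|Ax-\sum t_ke_k\|\le m(c/2)$.*

*Proof.* Let $f(t)$ be the infimum of $\frac12m(\|y-y'\|)\|y-y'\|$ over all $y,y'\in A^{-1}(6\mathbb B)$ with $\|Ay-Ay'\|\ge\rho t$. By (H1), it is positive for $t>0$.

The infinite dimensional reflexive space $Y^\perp$ contains a weakly null sequence $(e_k)$ with $\|e_k\|=\rho$. Fix a finite $m(c/4)$-net $T$ of $[0,2]^3$ in the $\ell^1$ distance. Consider a set of four indices $n_1<n_2<n_3<n_4$. For $p\in\{1,2,3,4\}$ and $t\in T$, let $\xi$ be the combination, with coefficients $t$, of the three vectors $e_{n_i}$, $i\ne p$, taken in order. Colour the set by the collection of pairs $(p,t)$ for which $|\langle e_{n_p},A^{-1}\xi\rangle|>c/4$. By Ramsey's theorem, we may pass to a subsequence on which the colour is constant.

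Suppose that this colour contains a pair $(p,t)$. Fix the indices before position $p$, and let those after it tend to infinity. The corresponding points $A^{-1}\xi$ are bounded. Any weak cluster point $y$ of them satisfies $|\langle e_k,y\rangle|\ge c/4$ for all large $k$, which is impossible. So the colour is empty. By (2.1), every $\xi=\sum t_je_j$ as in the statement therefore satisfies
$$|\langle e_k,A^{-1}\xi\rangle|\le c/2\quad\text{if }t_k=0.\tag{4.4}$$

If $t_k>0$, put $y=A^{-1}\xi$ and $y'=A^{-1}(\xi-t_ke_k)$. Then (H2) and (2.1) give
$$f(t_k)\le\langle e_k,y-y'\rangle\le m^{-1}(t_k),$$
and (4.4) applies to $y'$. Since $\|x-A^{-1}\xi\|\le c/2$, we obtain (4.3) in both cases. □

**Lemma 4.2.** *Let $\rho\in(0,1]$. There exist $c_0>0$, functionals $d_n\in Y^\perp$ with $\|d_n\|\le2\rho$, and smooth, cylindrical, $Y$-invariant functions $\alpha_n:X\to[0,1]$, $n\ge1$, with a common Lipschitz constant, such that*

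(i) *the supports $S_n$ of the $\alpha_n$ form a locally finite family, and $S_n\cap S_k=\emptyset$ if $|n-k|\ge2$;*

(ii) *$\|Ax-\sum_{n\ge1}t_nd_n\|>c_0$ whenever $x\in X$ and $\frac12\alpha_n(x)^2\le t_n\le2\alpha_n(x)^2$ for all $n$.*

*Proof.* With $f$ as in Lemma 4.1, choose $0<t''<t'<1/2$ such that
$$m^{-1}(t')\le\tfrac14f(\tfrac12),\qquad m^{-1}(t'')\le\tfrac14f(t').$$
Apply that lemma with $c=\frac18f(t''/2)$. Write $x_k=\langle e_k,x\rangle$, and set $d_n=e_0+e_n$ and $c_0=m(c/2)$.

Fix the following smooth monotone functions on $\mathbb R$:

- $h$, equal to $-1$ up to $\frac12f(\frac12)$ and to $1$ from $\frac34f(\frac12)$ on;
- $h_0$, equal to $1$ up to $\frac12f(t')$ and to $0$ from $\frac34f(t')$ on;
- $\beta$, equal to $0$ up to $2c$ and to $1$ from $3c$ on;
- $\lambda$, equal to $0$ up to $1/3$ and to $1$ from $2/3$ on.

Fix also smooth, uniformly Lipschitz functions $\pi_n:\mathbb R\to[0,1]$ with $\sum_{n\ge1}\pi_n^2=1$, $\operatorname{supp}\pi_1\subset(-\infty,2)$ and $\operatorname{supp}\pi_n\subset(n-1,n+1)$ for $n\ge2$.

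Put $s_1=x_1+8c\,h_0(x_0)$, and $s_n=x_n$ for $n\ge2$. Let $\mu_n$ be a soft maximum of $0,s_1,\dots,s_{n-2}$ that exceeds their maximum by at most $c$, with $\mu_1=\mu_2=0$. Define
$$w_n=\beta(s_n-3c)\,(1-\beta(\mu_n)).$$
These functions are smooth and uniformly Lipschitz, and $w_n$ depends only on $x_0,\dots,x_n$. Their supports form a locally finite family, because $x_n\to0$ for each $x$ and $\|e_n\|\le1$. On the support of $w_k$ we have $s_k\ge5c$, so this support misses that of $w_n$ for $n\ge k+2$. Finally, set
$$U=\sum_kw_k,\qquad\nu=\frac1U\sum_kk\,w_k,\qquad\alpha_n=\lambda(U)\,\pi_n\big(\nu+h(x_0)\big),$$
with $\alpha_n=0$ where $U=0$.

Locally on $\{U>0\}$ we have $U=w_k+w_{k+1}$ and $\nu=k+w_{k+1}/U$ for some $k$. Hence the $\alpha_n$ are smooth and uniformly Lipschitz, and (i) holds. If $w_k(x)\ne0$ for some $k\ge n+3$, then $w_j(x)=0$ for $j\le n+1$. In that case $\alpha_n(x)=0$, whether or not the terms of index at least $n+3$ are deleted from the two sums. So $\alpha_n$ depends only on $x_0,\dots,x_{n+2}$.

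Suppose that (ii) fails for some $x$ and $(t_n)$. The set
$$N=\{n\ge1:t_n>0\}=\{n:\alpha_n(x)>0\}$$
consists of at most two consecutive integers. Put $t_0=\sum_{n\ge1}t_n$, so that $\frac12\lambda(U)^2\le t_0\le2$. Then (4.3) holds. In particular, $s_k\le c$ for every $k\ge2$ outside $N$, and $s_n\ge7c$ whenever $n\ge1$ and $t_n\ge t''/2$.

*Case $t_0\ge t'$.* Here $h_0(x_0)=0$, so $s_k\le c$ for all $k\ge1$ outside $N$. Some $n\in N$ has $t_n\ge t'/2$. For this $n$ we have $s_n\ge7c$ and $\mu_n\le2c$, so $w_n=1$. Thus $t_0\ge1/2$ and $h(x_0)=1$. Since $\nu\ge\min N$, we get $\alpha_{\min N}(x)=0$, a contradiction.

*Case $t_0<t'$.* Here $h(x_0)=-1$. If $N$ had a largest element $n\ge2$, we would have $\nu\le n$, and so $\alpha_n(x)=0$. Hence $N\subset\{1\}$ and $t_1=t_0$. If $t_0\ge t''$, then $s_1\ge7c$. If $t_0<t''$, then $h_0(x_0)=1$, and again $s_1\ge7c$. So $w_1=1$ and $t_0\ge1/2>t'$, a contradiction. □

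### 4.3. Confinement near a compact set

Lemma 2.2 gives accuracy only near a compact set. The next lemma brings the solutions there. The essential point is that $\Gamma$ does not depend on $K_1$ or $\tau$.

**Lemma 4.3.** *For each $\sigma\in(0,1)$ there is $\sigma'\in(0,\sigma]$ such that every compact $K_0\subset\mathbb B$ admits a compact $\Gamma\subset X$ with the following property. For every compact $K_1\subset K_0+\sigma'\mathbb B$ and every $\tau>0$, there is a smooth, cylindrical, $Y$-invariant function $q$ with $0\le q\le3\sigma$ and $\|q'\|\le\sigma$, such that*
$$\|x\|\le1,\quad\operatorname{dist}(Ax+q'(x),K_1)\le m(\tau)/3\quad\Longrightarrow\quad\operatorname{dist}(x,\Gamma)\le\tau.$$

*Proof.* For a finite dimensional subspace $E\subset X$ and $\xi\in X'$, let $x_E(\xi)\in E$ be the Galerkin solution, defined by
$$R(\xi):=\xi-Ax_E(\xi)\in E^\perp.$$
By (H2), $x_E(0)=0$ and $m(\|x_E(\xi)-x_E(\xi')\|)\le\|\xi-\xi'\|$. By (H1), there is then $\sigma'\in(0,\sigma]$, independent of $E$, such that $\|R(\xi)-R(\xi')\|\le\sigma$ whenever $\xi,\xi'\in2\mathbb B$ and $\|\xi-\xi'\|\le2\sigma'$.

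Let $E$ be spanned by $Y$ and by the image under $A^{-1}$ of a finite $\sigma'$-net of $K_0$. The map $R$ vanishes on this net, so $\|R\|\le\sigma$ on $K_0+\sigma'\mathbb B$. Put $\Gamma=\{y\in E:\|y\|\le m^{-1}(2)\}$.

Given $K_1$ and $\tau$, choose an $m(\tau)/3$-net $\xi_1=0,\xi_2,\dots,\xi_N$ in the compact set $R(K_1)\cup\{0\}$. Let $p(x)$ be the soft maximum of the numbers $\langle\xi_i,x\rangle$, with
$$\theta\log N\le\min\{\sigma,\tau m(\tau)/3\}.$$
Then $p$ is convex, nonnegative, $E$-invariant and $\sigma$-Lipschitz, and $p\le2\sigma$ on the unit ball. Put $q=\psi\circ p$, where $\psi$ is smooth, $\psi(t)=t$ for $t\le2\sigma$, $\psi\le3\sigma$ and $0\le\psi'\le1$.

Let $\|x\|\le1$ and $\|Ax+q'(x)-\xi\|\le m(\tau)/3$ with $\xi\in K_1$. Put $y=x_E(\xi)\in\Gamma$ and $s=\|x-y\|$, and choose $\xi_i$ within $m(\tau)/3$ of $R(\xi)$. Since $q'(x)=p'(x)$, we have
$$\begin{aligned}m(s)s\le\langle Ax-Ay,x-y\rangle&\le\langle\xi_i-p'(x),x-y\rangle+\tfrac23m(\tau)s\\&\le\langle\xi_i,x\rangle-p(x)+p(y)+\tfrac23m(\tau)s\le\tfrac13m(\tau)(\tau+2s).\end{aligned}$$
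This forces $s\le\tau$. □

### 4.4. Replacing a force by a gradient

The field $-\alpha^2d$ is in general not a gradient. At points of equilibrium, it can nevertheless be imitated by the gradient of a uniformly small function.

**Lemma 4.4.** *For all $\sigma\in(0,1)$ and $L\ge1$ there are $\vartheta>0$ and $L'\ge1$ with the following property. Suppose that*

- *$\alpha:X\to[0,1]$ is smooth, cylindrical, $Y$-invariant and $L$-Lipschitz;*
- *$B:X\to Y$ is $Y$-invariant and $L$-Lipschitz, with $|B|\le r$;*
- *$d\in Y^\perp$ satisfies $\Lambda_1\|d\|\le1/2$, and $K\subset\frac12\mathbb B$ is compact.*

*Then there exist a smooth cylindrical function $W:X\to[0,\sigma]$ and a $Y$-invariant $L'$-Lipschitz map $b:X\to Y$ with $|b|\le r$, both vanishing where $\alpha$ vanishes, such that*

(i) *$\operatorname{dist}(W'(x),[-\Lambda_1,\Lambda_1]d)\le\sigma$ for all $x$;*

(ii) *if $\|x\|\le r$ and $\xi=Ax+W'(x)$ satisfies $\operatorname{dist}(\xi,K)\le\vartheta$ and $|\xi_Y-B(x)|\le\vartheta$, then $W'(x)_Y=-b(x)$ and*
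$$\|W'(x)+td\|\le4\sigma\quad\text{for some }t\in[\tfrac12\alpha(x)^2,2\alpha(x)^2].$$

*Proof.* We first fix the constants. Choose smooth functions $f_1,f_2:[0,1]\to[0,1]$, vanishing near $0$, with $|f_1(s)^2-s^2|\le\sigma$ and $f_2=1$ on $\operatorname{supp}f_1$. Put
$$a=f_1\circ\alpha,\qquad\tilde a=f_2\circ\alpha,\qquad\zeta(x)=\zeta_0(Qx,B(x)).$$
These maps are $Y$-invariant. They have a common Lipschitz constant $L_1\ge1$ depending only on $\sigma$ and $L$. Let $\sigma_0=\sigma/(6L_1)$, and let $\sigma'\le\sigma_0$ be the number that Lemma 4.3 associates with $\sigma_0$.

For $\delta>0$ and a smooth, $Y$-invariant, $2L_1$-Lipschitz map $Z:X\to Y$, put
$$V(x)=\delta^2G\Big(a(x),\frac{\langle d,x\rangle}{\delta^2},\frac{Px-Z(x)}{\delta}\Big).$$
With the derivatives of $G$ evaluated at the same point, we have
$$V'=G_t\,d+\delta^2G_a\,a'+\delta(P-Z')^*G_z,\qquad(V')_Y=\delta G_z.$$
Fix $\delta$ so small that $\Lambda\delta\le r$ and, for every such $Z$,
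$$|V|\le\sigma_0,\qquad\|V'-G_td\|\le\sigma'.$$
Set
$$\sigma_1=\min\Big\{1,\frac{\sigma}{3\Lambda^2|\omega|}\Big\},\qquad\tau=\frac{\sigma_1\delta}{4L_1},\qquad\vartheta=\min\Big\{\sigma_1\delta,\frac{m(\tau)}3\Big\},$$
and $b(x)=\delta a(x)Mv(\langle d,x\rangle/\delta^2)$. The numbers $\delta$ and $\vartheta$, and a Lipschitz bound $L'$ for $b$, depend only on $\sigma$ and $L$.

We now construct $W$. Let $\Gamma$ be given by Lemma 4.3 for $K_0=K+[-\Lambda_1,\Lambda_1]d$. By Lemma 2.2, choose a cylindrical $Z$ as above with $|Z-\zeta|\le\tau$ on $\Gamma$. The set $K_1=K-\overline{V'(X)}$ is then compact and lies in $K_0+\sigma'\mathbb B$. Let $q$ be given by Lemma 4.3 for $K_1$ and $\tau$, and put
$$W=V+\tilde a\,(q+\sigma_0).$$
Since $V=0$ where $a=0$, and $\tilde a=1$ on $\operatorname{supp}a$, we have $0\le W\le5\sigma_0\le\sigma$. Moreover,
$$\|W'-G_td\|\le(2+4L_1)\sigma_0\le\sigma,\qquad(W')_Y=\delta G_z.\tag{4.5}$$
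This proves (i).

Let $x$ be as in (ii). We claim that at $x$
$$G_z=-aMv,\qquad|G_t+a^2|\le a^2/2+\sigma.\tag{4.6}$$
This is clear if $a(x)=0$. Otherwise $\tilde a=1$ near $x$, so $Ax+q'(x)=\xi-V'(x)$ lies within $\vartheta$ of $K_1$. Hence $\operatorname{dist}(x,\Gamma)\le\tau$, and
$$|Z(x)-\zeta(x)|\le(1+3L_1)\tau\le\sigma_1\delta.$$
By (4.5), we also have
$$|\eta(x)-B(x)+\delta G_z|=|\xi_Y-B(x)|\le\sigma_1\delta.$$
Insert these two estimates in (4.1), with $B(x)$ in place of $b$. For $z=(Px-Z(x))/\delta$, we obtain
$$|z+M^{-1}G_z|\le\varepsilon_0|G_z|+3\Lambda\sigma_1.\tag{4.7}$$
Since $|G_z|\le6\Lambda$, it follows that $|z|\le15\Lambda^2<D$. Thus (4.2) applies, and (4.7) yields $|z-av|\le\varepsilon_0\Lambda a+3\Lambda\sigma_1$. Consequently
$$|G_t+a^2|\le a\Lambda|\omega|\,|z-av|\le a^2/2+\sigma,$$
which proves (4.6).

The first part of (4.6) gives $W'(x)_Y=-b(x)$. The second gives $|G_t+\alpha^2|\le\alpha^2/2+3\sigma$. Together with (4.5) and $\|d\|\le1$, this proves (ii). □

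### 4.5. Nonexistence

**Theorem 4.5.** *Let $X$ be an infinite dimensional reflexive Banach space, and let $A$ be a nonpotential operator satisfying* (H1)–(H3). *There is $l\in X'$ such that, for every $\varepsilon>0$, there exist smooth $\varepsilon$-Lipschitz functions $J_1,J_2:X\to[0,\varepsilon]$ with the following properties.*

(i) *$J_1$ is weakly continuous, and $Ax+J_1'(x)\ne l$ for all $x\in X$.*

(ii) *$J_2$ is weakly lower semicontinuous, and $\inf_{x\in X}\|Ax+J_2'(x)-l\|>0$.*

*Proof.* We take $l=Ax_*$, which is $0$ after the normalization of Section 4.1. Choose $\rho>0$ with
$$6\Lambda_1\rho\le\min\{m(r),1/2,\varepsilon\}.$$
Apply Lemma 4.2, and put $\sigma_*=\min\{\rho,c_0/9\}$. By convention, $d_0=0$ and $W_0=0$.

We apply Lemma 4.4 to each pair $(\alpha_n,d_n)$, with a number $\sigma_n\in(0,\sigma_*]$, and call the results $W_n,b_n,\vartheta_n$. This is done in two rounds. For odd $n$, the number $\sigma_n$ is arbitrary, and we use
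$$B_n=0,\qquad K_n=[-\Lambda_1,\Lambda_1]d_{n-1}+[-\Lambda_1,\Lambda_1]d_{n+1}.$$
For even $n$, we require $\sigma_n\le\frac12\min\{\vartheta_{n-1},\vartheta_{n+1}\}$, and we use
$$B_n=b_{n-1}+b_{n+1},\qquad K_n=-\overline{(W_{n-1}'+W_{n+1}')(X)}.$$
These data are admissible by the choice of $\rho$, by Lemma 4.4(i), and because $S_{n-1}\cap S_{n+1}=\emptyset$.

Put $J=\sum_{n\ge1}W_n$. Near any point, only two consecutive terms can be nonzero. Thus $J$ is smooth, $0\le J\le2\rho$ and $\|J'\|\le5\Lambda_1\rho$. We claim that
$$\|Ax+J'(x)\|>\vartheta_*:=\min\{\sigma_*,\tfrac12\inf_n\vartheta_n\}\quad\text{for all }x\in X.\tag{4.8}$$
The value $\vartheta_*=0$ is allowed here.

Suppose that $e=Ax+J'(x)$ has norm at most $\vartheta_*$. Then $\|Ax\|\le6\Lambda_1\rho$, so $\|x\|\le r$ by (2.1). For every $n$ with $x\in S_n$, we have
$$Ax+W_n'(x)=e-W_{n-1}'(x)-W_{n+1}'(x),\tag{4.9}$$
and at most one of the last two terms is nonzero.

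If $n$ is odd, Lemma 4.4(i) shows that the vector (4.9) lies within $\vartheta_n$ of $K_n$. Since $K_n\subset Y^\perp$, Lemma 4.4(ii) applies to $W_n$ at $x$. In particular, $W_n'(x)_Y=-b_n(x)$. This identity holds for all odd $n$, being trivial when $x\notin S_n$.

If $n$ is even, the vector (4.9) lies within $\|e\|$ of $K_n$. By the identity just proved, its restriction to $Y$ is $e_Y+B_n(x)$. So Lemma 4.4(ii) applies in this case as well.

We therefore obtain numbers $t_n\in[\frac12\alpha_n(x)^2,2\alpha_n(x)^2]$, equal to zero when $x\notin S_n$, such that
$$\Big\|Ax-\sum_nt_nd_n\Big\|\le\|e\|+8\sigma_*\le c_0.$$
This contradicts Lemma 4.2(ii), and (4.8) is proved.

For (i), choose $\sigma_n\to0$. The series defining $J$ then converges uniformly on $X$. Its terms are cylindrical, so $J$ is weakly continuous.

For (ii), use one pair $(\sigma,L)$ for all odd indices. The numbers $\vartheta$ and $L'$ are then the same for all of them, so one pair $(\sigma,L)$ also serves for all even indices. Hence $\vartheta_n$ takes at most two values, and $\vartheta_*>0$. As a sum of nonnegative weakly continuous functions, $J$ is weakly lower semicontinuous. □

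## 5. HEMIVARIATIONAL INEQUALITIES

### 5.1. Characterization theorem

**Theorem 5.1.** *Let $X$ be an infinite dimensional reflexive Banach space, and let $A$ satisfy* (H1)–(H3). *The following assertions are equivalent.*

(a) *$A$ is potential.*

(b) (HI) *has a solution for all $C,\varphi,l$ and every Lipschitz, weakly sequentially lower semicontinuous $J$.*

(c) *The equation $Ax+J'(x)=0$ has a solution for every smooth, Lipschitz, weakly continuous $J$.*

(d) *$\inf_x\|Ax+J'(x)\|=0$ for every smooth, Lipschitz, weakly lower semicontinuous $J$.*

*Proof.* The implication (a)⇒(b) is the direct method. If $A=\Phi'$, then $\Phi$ is convex and continuous, and by (H2)
$$\Phi(x)\ge\Phi(0)+\langle A0,x\rangle+\int_0^{\|x\|}m(s)\,ds.$$
So $\Phi+J+\varphi-l$ attains its minimum on $C$ at some point $x$. Compare its values at $x$ and at $x+t(y-x)$, divide by $t$ and let $t\downarrow0$. This gives (HI).

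Taking $C=X$, $\varphi=0$ and $l=0$, we see that (b) implies (c) and (d). If (a) fails, the functions $J_1-l$ and $J_2-l$ from Theorem 4.5 violate (c) and (d), respectively. □

### 5.2. Particular cases

**Corollary 5.2.** *Let $A$ be a bounded linear operator on an infinite dimensional real Hilbert space, with $\langle Ax,x\rangle\ge c\|x\|^2$ for some $c>0$, and fix $l$. The equation $Ax+J'(x)=l$ is solvable for every smooth, Lipschitz, weakly continuous $J$ if and only if $A=A^*$. Whether or not $A=A^*$, the operator $A+J'$ has dense range for every such $J$.*

*Proof.* Hypotheses (H1)–(H3) hold, and a linear operator is potential exactly when it is symmetric. Absorb $l$ into $J$, and apply Theorem 5.1 and Remark 3.2. □

Thus an arbitrarily small skew perturbation of rank two of the identity already destroys the solvability property.

For a nonlinear example, let $\Omega$ be a bounded domain and $2\le p<\infty$. On $W_0^{1,p}(\Omega)$, consider
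$$Au=-\Delta_pu+\mathbf b\cdot\nabla u,$$
where $\mathbf b$ is a constant vector. The first term is potential and the second is linear and skew, and (H1)–(H3) hold. Hence the assertions of Theorem 5.1 are true exactly when $\mathbf b=0$.

**Remark 5.3.**

(1) By [5, Theorem 5.2], the functions of Theorem 4.5 lie outside $QPM(X)$. So the assumption on $J$ in part (ii) of that theorem cannot be replaced by weak continuity, even for linear $A$ and smooth $J$.

(2) The derivative of $J_1$ cannot be made uniformly continuous on bounded sets. Indeed, suppose that $J$ is weakly continuous and has such a derivative. Then $\langle J'(x),h\rangle$ is the limit of its difference quotients, uniformly for bounded $x$ and $h$. It is therefore weakly sequentially continuous in $(x,h)$. Thus $J\in PM(X)$, and [5, Theorem 5.2] gives a solution if $J$ is also Lipschitz.

(3) The functions of Theorem 4.5 are abstract superpotentials, and we do not claim that they can be taken to be integral functionals. We also do not know whether (c) implies (a) without (H3).

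## REFERENCES

[1] D. AZAGRA AND M. JIMÉNEZ-SEVILLA, The failure of Rolle's theorem in infinite-dimensional Banach spaces, *J. Funct. Anal.*, **182** (2001), 207–226. Preprint version: arXiv:math/0002108.

[2] H. BRÉZIS, Équations et inéquations non linéaires dans les espaces vectoriels en dualité, *Ann. Inst. Fourier*, **18** (1968), 115–175.

[3] K.C. CHANG, Variational methods for non-differentiable functionals and their applications to partial differential equations, *J. Math. Anal. Appl.*, **80** (1981), 102–129.

[4] I. EKELAND, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324–353.

[5] E.M. KALMOUN, On Ky Fan's minimax inequalities, mixed equilibrium problems and hemivariational inequalities, *J. Inequal. Pure Appl. Math.*, **2**(1) (2001), Article 12.

[6] P.K. LIN AND Y. STERNFELD, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.*, **93** (1985), 633–639.

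[7] S. MIGÓRSKI, A. OCHAL AND M. SOFONEA, A class of variational-hemivariational inequalities in reflexive Banach spaces, *J. Elasticity*, **127** (2017), 151–178.

[8] Z. NANIEWICZ AND P.D. PANAGIOTOPOULOS, *Mathematical Theory of Hemivariational Inequalities and Applications*, Marcel Dekker, New York, 1995.

[9] J. NASH, $C^1$ isometric imbeddings, *Ann. of Math.*, **60** (1954), 383–396.

[10] N. OVCHAROVA AND J. GWINNER, Semicoercive variational inequalities: from existence to numerical solution of nonmonotone contact problems, arXiv:1511.03033.

[11] J.P. PENOT, A remark on the direct method of the calculus of variations, *Proc. Amer. Math. Soc.*, **67** (1977), 135–141.

[12] S. SIMONS AND X. WANG, Weak subdifferentials, $r_L$-density and maximal monotonicity, arXiv:1412.4386.

[13] E. ZEIDLER, *Nonlinear Functional Analysis and its Applications II/B: Nonlinear Monotone Operators*, Springer-Verlag, New York, 1990.
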